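\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,{\rm d}}

\title{Optimal rates for exceedance and force of centrality\\ when functional data have peaks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exceedance distribution of a trajectory records how much time it spends above each threshold. We determine how accurately the Fr\'echet mean of these distributions can be recovered from $n$ trajectories, each measured with noise at $N$ random times. For twice differentiable trajectories with nondegenerate peaks, the minimax Wasserstein risk is of exact order $n^{-1/2}+N^{-1/2}\min(\log n,N)^{-3/4}$ for all $n$ and $N$. Root-$n$ estimation is therefore possible if and only if $N\gtrsim n/(\log n)^{3/2}$. We obtain the exact rate for every higher smoothness, and the threshold never falls below $n^{4/5}$. For the mean exceedance density and its force of centrality there are three regimes, with polynomial orders $N^{-2/5}$, $(nN)^{-1/5}$ and $n^{-1/2}$. The optimal estimators average a trajectory over the times at which an independent pilot curve crosses a threshold. Their analysis rests on a maximal inequality for the linearization of monotone rearrangement that holds across critical levels. The results extend to Fr\'echet regression and yield a central limit theorem.
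\end{abstract}

\section{Introduction}

How long a process stays above a critical level is often more relevant than when it does so. The function that gives this duration at every level, and its inverse, the monotone rearrangement, are classical objects of analysis \citep{hardy}. \citet{chang} used such occupation times to study wearable device data. \citet{kundu} developed them into a general method for functional data. Each trajectory is converted to an exceedance distribution, these distributions are related to covariates by Fr\'echet regression \citep{petersen}, and the hazard function of the fitted distribution, called the force of centrality, describes how quickly exceedances subside as the threshold rises.

A basic question for any method in functional data analysis is how many measurements $N$ per subject make a sample of $n$ noisy curves as informative as fully observed curves. For the mean of twice differentiable curves the answer is $N\asymp n^{1/4}$ \citep{caiyuan,zhangwang}. For exceedances, \citet{kundu} smooth each curve and obtain the Wasserstein rate $n^{-1/2}+\{\log(nN)/N\}^{2/5}$ in global Fr\'echet regression. This is root-$n$ when $N\gtrsim n^{5/4}\log n$. They give no lower bound, and their rate $\{\log(nN)/N\}^{1/5}$ for the force of centrality concerns individual curves with bounded exceedance densities. A curve with bounded second derivative spends time at least of order $r$ within $r^2$ of any critical value. A bounded exceedance density thus forces it to be monotone, whereas temperature and activity profiles have peaks.

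We determine the minimax rates for trajectories with peaks. For twice differentiable curves and $L=\min(\lceil\log n\rceil,N)$, the Wasserstein rate is
\[
n^{-1/2}+N^{-1/2}L^{-3/4}.
\]
For the exceedance density and the force of centrality, the rate in $L^1$ is
\[
n^{-1/2}+(nN)^{-1/5}+N^{-2/5}L^{-3/5}\log(2N).
\]
The first rate is exact up to constants for all $n$ and $N$. The second is exact except near $N=n$, where a factor $\log n$ remains. Up to powers of $L$, both hold as soon as the slope $Y'(t)$ of the process has a bounded density.

Two ideas give the upper bounds. The first is a one-step correction based on the derivative of the rearrangement map, which \citet{cfg} computed at regular levels. We bound its remainder over all levels, including the critical ones, which turn out to determine the rate. The second is to average this correction over a neighborhood of the pilot with signed, data-dependent weights. In expectation this acts like a pilot that is $L$ times more accurate than the available one. The step builds on polynomial approximation and moment matching for nonsmooth functionals \citep{lns,cailow}, and on localization by a preliminary estimate \citep{hjm}. Those papers treat integrals or sums of a function of the signal. A quantile does not have this form, and we use instead that it depends on the curve only near a few crossing times. The obstruction behind our Wasserstein lower bound is a functional version of estimating the larger of two means \citep{blumenthal}.

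Related work addresses different problems. \citet{chengao} obtain optimal rates, using sample splitting, for integrals over an upper level set of a single regression function at a regular level. \citet{dette} study rearranged estimators when the true function is flat. Work on barycenters of random distributions \citep{bigot,peng} assumes noise-free draws from each distribution.

Section~\ref{sec:pop} introduces the targets and the linearization. Estimators and minimax rates are in Section~\ref{sec:est}, followed by a discussion in Section~\ref{sec:disc}. All proofs are in the Supplement, which follows the references.

\section{Exceedances of trajectories with peaks}\label{sec:pop}

Let $\lambda$ be Lebesgue measure. The exceedance distribution of a continuous function $g$ on $[0,1]$ is the image of $\lambda$ under $g$. Its quantile function $Q_g$ is the increasing rearrangement of $g$, and
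\begin{equation}\label{eq:contr}
\|Q_g-Q_y\|_\infty\le\|g-y\|_\infty .
\end{equation}
The Wasserstein distance $d_W$ between two distributions is the $L^2$ distance between their quantile functions. For a random trajectory $Y$, the Fr\'echet mean of the exceedance distributions therefore has quantile function $Q_\oplus=\E Q_Y$. We write $q_\oplus=Q_\oplus'$, and $S_\oplus$, $f_\oplus$ and $h_\oplus=f_\oplus/S_\oplus$ for its exceedance function, density and force of centrality.

Fix $s\ge2$ and a constant $B$ that is sufficiently large depending on $s$. Let $\|y\|_{C^s}$ be the sum of the sup norms of $y,\ldots,y^{(\lceil s\rceil-1)}$ and of the H\"older constant of order $s-\lceil s\rceil+1$ of the last of these.

\begin{assumption}\label{a:smooth}
$\|Y\|_{C^s}\le B$ almost surely.
\end{assumption}

\begin{assumption}\label{a:flat}
For a given $\kappa\in[1,\infty]$ and all $r>0$, the random variable $\lambda\{t:|Y'(t)|\le r\}$ has $L^\kappa$ norm at most $Br$.
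\end{assumption}

The case $s=2$ is the smoothness used by \citet{kundu}, and Assumption~\ref{a:flat} quantifies their condition $\lambda\{Y'=0\}=0$. By Fubini's theorem it holds with $\kappa=1$ if each $Y'(t)$ has a density bounded by $B/2$. It holds with $\kappa=\infty$, for large $B$, for $C^2$-bounded trajectories with $|Y'|+|Y''|\ge c>0$. Indeed, $\{|Y'|\le c/4\}$ is then covered by boundedly many intervals on which $|Y''|\ge c/2$. Peaks need not be aligned across subjects, and their heights may coincide. Constants $c,C>0$ depend only on $s$, $B$ and the fixed exponents $\eta,\gamma$ introduced below.

Let $g\in C^1[0,1]$. Call $p\in(0,1)$ \emph{regular} for $g$ if $g'$ does not vanish on the level set $\{g=Q_g(p)\}$. This set then consists of finitely many \emph{crossing times} $\tau_k$. Put
\[
q_g(p)=\Big\{\sum_k|g'(\tau_k)|^{-1}\Big\}^{-1},\qquad w_k=\frac{q_g(p)}{|g'(\tau_k)|},
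\]
so that $\sum_kw_k=1$. For $y\in C^1[0,1]$ define
\begin{equation}\label{eq:AD}
\A_gy(p)=\sum_kw_k\,y(\tau_k),\qquad
\D_gy(p)=\sum_kw_k^2\,{\rm sgn}\{g'(\tau_k)\}\,y'(\tau_k).
\end{equation}
If $p$ is not regular, set $q_g(p)=\D_gy(p)=0$ and let $\A_gy(p)$ be the value of $y$ at the first point of the level set. Both maps are linear in $y$, with $\A_gg=Q_g$ and $\D_gg=q_g$.

To measure their accuracy when $g$ is close to $Y$, let
\begin{gather*}
\mathcal N_r=\{g\in C^1[0,1]:\ \|g-Y\|_\infty\le r^2,\ \|g'-Y'\|_\infty\le r\},\\
\Omega_r(p)=\sup_{g\in\mathcal N_r}|\A_gY(p)-Q_Y(p)|,\qquad
\Omega^*_r(p)=\sup_{g\in\mathcal N_r}|\D_gY(p)-q_Y(p)|.
\end{gather*}
These are suprema of Borel functions over a Polish space and hence universally measurable.

\begin{theorem}\label{thm:lin}
Under Assumptions~\ref{a:smooth} and~\ref{a:flat}, the following hold for every $r>0$.
\begin{itemize}
\item[(a)] The random variable $\|\Omega_r\|_2$ has $L^\kappa$ norm at most $Cr^{5/2}$.
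\item[(b)] $\E\sup_{g\in\mathcal N_r}\|\D_gY-q_Y\|_1\le Cr^2\log(2+1/r)$.
\item[(c)] If $\kappa\ge4$, then $(\E\|\Omega^*_r\|_1^2)^{1/2}\le Cr^2\log(2+1/r)$.
\end{itemize}
\end{theorem}

For comparison, the plug-in errors $Q_g-Q_Y$ and $q_g-q_Y$ can be of order $r^2$ and $r$. In (a) and (c) the supremum is inside the norm, so a different $g$ may be used for each $p$. This is needed to obtain the exact logarithmic factors.

\section{Estimation and convergence}\label{sec:est}

We observe $(t_{il},Z_{il})$, $l=1,\ldots,N$, for independent and identically distributed subjects $i=1,\ldots,n$, where $n\ge2$ and $N\ge1$.

\begin{assumption}\label{a:data}
Given $Y_i$, the pairs $(t_{il},Z_{il})$ are i.i.d. The times have a known density $f_T$ with values in $[1/B,B]$. Moreover $\E(Z_{il}\mid Y_i,t_{il})=Y_i(t_{il})$ and ${\rm Var}(Z_{il}\mid Y_i,t_{il})\le B^2$.
\end{assumption}

The error distribution is unknown and may depend on the signal, as it does for counts. Let $\mathcal P_\kappa$ be the class of models that satisfy Assumptions~\ref{a:smooth}--\ref{a:data}, and put
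\begin{equation}\label{eq:scales}
L=\min(\lceil\log n\rceil,N),\qquad \ell=(L/N)^{1/(2s+1)},\qquad \delta=\ell^s,\qquad \eps=\delta/L .
\end{equation}
Here $\delta$ is the uniform accuracy of a pilot with bandwidth $\ell$, and $N^{-1}\le\eps\le N^{-2/5}$.

\subsection{Crossing-time estimators}

We describe the estimators for one subject and suppose that $N_0\le N\le n^3$, where $N_0$ is a large constant. Measurements beyond the first $n^3$ are discarded, and for $N<N_0$ a constant estimator attains the rates below.

Let $\psi_{jk}$, $j\ge0$, be a $C^1$ orthonormal wavelet basis on $[0,1]$ with more than $s$ vanishing moments \citep{cdv}, the scaling functions being included in level $0$. We use three standard properties. An interval of length $a$ meets at most $C(1+2^ja)$ supports at level $j$. One has $\|\psi_{jk}\|_\infty+2^{-j}\|\psi_{jk}'\|_\infty\le C2^{j/2}$. The coefficients $\theta_{jk}$ of $Y$ satisfy $|\theta_{jk}|\le C2^{-j(s+1/2)}$. Any group of measurements gives an \emph{empirical coefficient}, the average of $Z_l\psi_{jk}(t_l)/f_T(t_l)$ over the group.

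Split the measurements into three parts of size $\lfloor N/3\rfloor$ and let $J=\lfloor\log_2(1/\ell)\rfloor$. Divide the first part into $\lceil L/10+200\log N\rceil$ equal groups. For $j\le J$ let $\bar\theta_{jk}$ be the median of their empirical coefficients, and put $\bar\theta_{jk}=0$ for $j>J$. The pilot is $\bar g=\sum\bar\theta_{jk}\psi_{jk}$. From the third part form the empirical wavelet series $\widetilde Y$ over the levels $2^j\le1/b$, where $b\le 1$ is a second, smaller bandwidth. The \emph{basic estimators} of $Q_Y$ and $q_Y$ are
\begin{equation}\label{eq:basic}
\widetilde Q=\A_{\bar g}\widetilde Y,\qquad \widetilde q=\D_{\bar g}\widetilde Y .
\end{equation}

The \emph{refined estimators} also use the second part. They depend on an exponent $\eta\in(0,1/160]$, a large constant $C_1$ and a small constant $c_*$, and are built in three steps.

\emph{Step 1: localization.} Put $\rho_j=C_12^{-\max(j,J)(s+1/2)}$ and
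\[
g_z=\bar g+\sum_{j,k}\rho_jz_{jk}\psi_{jk},\qquad |z_{jk}|\le1 .
\]
Fix $C_0$ such that $\|g_z-\bar g\|_\infty\le C_0\delta$ for all $z$, and let $W_p=\{t:|\bar g(t)-Q_{\bar g}(p)|\le3C_0\delta\}$. Call $(j,k)$ \emph{active} at $p$ if the support of $\psi_{jk}$ meets $W_p$. Let $M$ be the maximum over $p$ of the number of dyadic intervals of length $2^{-J}$ that meet $W_p$. Define
\begin{equation}\label{eq:mj}
m_j=\big\lfloor c_*LM^{-1}\,2^{-|j-J|/4-(j-J)_+}\big\rfloor ,
\end{equation}
and let $\Lambda_p$ be the finite set of active indices with $m_j\ge1$.

\emph{Step 2: polynomial smoothing.} The Jackson kernel $\mathcal J_m$ is the probability density on $[-\pi,\pi]$ proportional to $[\sin\{(m+1)\zeta/2\}/\sin(\zeta/2)]^4$. It is an even trigonometric polynomial of degree $2m$ with nonnegative Fourier coefficients, and $\int\zeta^2\mathcal J_m\le C(m+1)^{-2}$ \citep[Chapter~7]{devore}. For $z\in[-1,1]^{\Lambda_p}$ let $z^*_{jk}=\cos(\arccos z_{jk}+\zeta_{jk})$ on $\Lambda_p$, with independent $\zeta_{jk}\sim\mathcal J_{m_j}$, and let $z^*_{jk}=0$ elsewhere. Writing $\E^*$ for expectation over the $\zeta_{jk}$, the function
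\[
\Pi_p(z)=\E^*\{\A_{g_{z^*}}\widetilde Y(p)\}
\]
is a polynomial of degree at most $2m_j$ in $z_{jk}$; see \eqref{eq:cheb}.

\emph{Step 3: unbiased evaluation.} Divide the second part into $\sum_{\Lambda_p}2m_j$ equal groups. In each monomial of $\Pi_p$, taken with a fixed ordering of its factors, replace the $l$th factor $z_{jk}$ by $(\hat\theta^{(l)}_{jk}-\bar\theta_{jk})/\rho_j$. Here $\hat\theta^{(l)}_{jk}$ is the empirical coefficient from group $l$. The result, truncated at $\pm N^5e^{\eta L}$, is the refined $\widetilde Q(p)$. The refined $\widetilde q(p)$ is obtained with $\D$ in place of $\A$.

\begin{prop}\label{prop:one}
Let $N_0\le N\le n^3$, $V_0=\delta^2+b^{2s}+(Nb)^{-1}$ and $V_1=1+(Nb^3)^{-1}$. On $\mathcal P_1$ the basic estimators satisfy
\begin{gather}
\|\E\widetilde Q-Q_\oplus\|_2\le C(\delta^{5/4}+b^s),\qquad
\|\E\widetilde q-q_\oplus\|_1\le C(\delta\log N+b),\label{eq:bias}\\
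\sup_p\E\{\widetilde Q(p)-Q_Y(p)\}^2\le CV_0,\qquad
\sup_p\E\,\widetilde q(p)^2\le CV_1.\label{eq:var}
\end{gather}
On $\mathcal P_4$, if $b\ge1/N$, the refined estimators satisfy \eqref{eq:bias} with $\eps$ in place of $\delta$, and \eqref{eq:var} with the right sides multiplied by $n^\eta$.
\end{prop}

The refinement thus trades variance for bias. The additional variance is removed by averaging over subjects.

\subsection{Exceedance quantile functions}

Take $b=\eps^{5/(4s)}$ and $\eta=1/160$. Let $\widehat Q_\oplus$ be the $L^2$ projection of $n^{-1}\sum_i\widetilde Q_i$ on the nondecreasing functions. Write $\mathcal R_\kappa=\inf_{\widehat Q}\sup_{\mathcal P_\kappa}\E\|\widehat Q-Q_\oplus\|_2$ for the minimax Wasserstein risk over all estimators.

\begin{theorem}\label{thm:W}
Let $s\ge2$, $n\ge2$ and $N\ge1$.
\begin{itemize}
\item[(a)] For $4\le\kappa\le\infty$,
\[
\mathcal R_\kappa\asymp n^{-1/2}+\eps^{5/4}
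=n^{-1/2}+\big(N^{s}L^{s+1}\big)^{-5/(8s+4)},
\]
and the refined estimator attains this rate.
\item[(b)] For $1\le\kappa<4$ the same lower bound holds, and the basic estimator has risk at most $C(n^{-1/2}+\delta^{5/4})$.
\item[(c)] Without Assumption~\ref{a:flat}, the minimax risk is at least $c(n^{-1/2}+\eps)$.
\end{itemize}
If $N\ge\log n$, the lower bounds hold even when the errors are known to be independent standard Gaussian variables.
\end{theorem}

By (a), root-$n$ estimation is possible exactly when
\[
N\gtrsim n^{4/5+2/(5s)}(\log n)^{-1-1/s}.
\]
The corresponding threshold $n^{1/(2s)}$ for the mean function has an exponent that tends to zero as $s$ grows. Here the exponent stays above $4/5$, because no smoothness reveals which of two nearly equal peaks is higher. In the sparse range $N\le\log n$ the risk is of order $N^{-5/4}$ however many subjects are observed. Part (c) shows that the exponent $2/5$ of \citet{kundu} can be improved only by restricting flat stretches.

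Above the threshold, the noise has no first-order effect.

\begin{corollary}\label{cor:clt}
Fix a model in $\mathcal P_4$, use the refined estimator, and let $n\to\infty$ with $n\eps^{5/2}\to0$. Then $\sqrt n\,(n^{-1}\sum_i\widetilde Q_i-Q_\oplus)$ converges weakly in $L^2$ to a centered Gaussian element with the covariance operator of $Q_Y$. The sample covariance operator of the $\widetilde Q_i$ is consistent in trace norm. The same holds for the basic estimator in $\mathcal P_1$ if $n\delta^{5/2}\to0$.
\end{corollary}

This provides Wasserstein confidence balls. For $s=2$ the first condition is $N(\log n)^{3/2}/n\to\infty$, which includes designs with $N$ proportional to $n$.

\subsection{Exceedance density and force of centrality}

Let $s=2$, and let $\mathcal P^\circ_\kappa$ consist of the models in $\mathcal P_\kappa$ with $\|f_\oplus\|_\infty\le B$. This bound concerns only the Fr\'echet mean, and individual exceedance densities may be unbounded.

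Truncate $n^{-1}\sum_i\widetilde q_i$ to $[1/B,B]$, and take the primitive whose integral equals $(nN)^{-1}\sum_{i,l}Z_{il}/f_T(t_{il})$. This is the quantile function of a distribution with density $\hat f$ and exceedance function $\widehat S$. Put $\hat h=\hat f/\max(\widehat S,1/B)$. Let $\mathcal R^\circ_\kappa$ be the minimax risk over $\mathcal P_\kappa^\circ$ for either of the losses
\[
\int_{\mathbb R}|\hat f-f_\oplus|\diff u,\qquad \int_{\{S_\oplus\ge1/B\}}|\hat h-h_\oplus|\diff u .
\]

\begin{theorem}\label{thm:h}
Let $s=2$. For all $\kappa\in[1,\infty]$, $n\ge2$ and $N\ge1$,
\[
c\{n^{-1/2}+(nN)^{-1/5}+\eps\log(2N)\}\le\mathcal R^\circ_\kappa\le
C\{n^{-1/2}+(nN)^{-1/5}+\delta\log(2N)\}.
\]
The lower bound is attained up to a constant by the basic estimator if $N\ge n(\log n)^7$. It is attained by the refined estimator if $\kappa\ge4$ and $N\le n^{1-\gamma}$ for a fixed $\gamma>0$. The statement on Gaussian errors in Theorem~\ref{thm:W} applies here as well.
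\end{theorem}

There are two phase transitions. For $N$ below $n$, the uncertainty about crossing times dominates. Between $n$ and $n^{3/2}$ the rate is that of estimating a derivative from all $nN$ measurements. Root-$n$ estimation is possible exactly when $N\gtrsim n^{3/2}$.

\subsection{Conditional exceedance}

Now let each subject have a bounded covariate $X_i$, and suppose that the model given $X_i=x$ belongs to $\mathcal P_4$ for every $x$. Write $Q_\oplus(\cdot,x)=\E(Q_Y\mid X=x)$. Fr\'echet regression replaces the weights $1/n$ by the weights $a_i=a_i(x)$ of linear or local linear regression. Let $\widehat Q_\oplus(\cdot,x)$ be the monotone projection of $\sum_ia_i\widetilde Q_i$, with the refined $\widetilde Q_i$. The target $Q_{\oplus,G}(\cdot,x)$ of global regression is the monotone projection of the best affine predictor of $Q_Y$ at $x$.

\begin{corollary}\label{cor:reg}
Fix $x$ and let $n\to\infty$.
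\begin{itemize}
\item[(a)] If ${\rm Var}(X)$ is nonsingular, linear regression weights give
\[
\|\widehat Q_\oplus(\cdot,x)-Q_{\oplus,G}(\cdot,x)\|_2=O_P(n^{-1/2}+\eps^{5/4}).
\]
If also $s=2$, $Q_\oplus(\cdot,x)$ is affine in $x$ and the model at $x$ is in $\mathcal P_4^\circ$, the upper bounds of Theorem~\ref{thm:h} hold in probability for the conditional density and force of centrality.
\item[(b)] Let $X$ be scalar with a density that is continuous and positive at $x$, and let $x\mapsto Q_\oplus(\cdot,x)$ have a bounded second derivative in $L^2$. Local linear weights, with a bounded symmetric density of compact support as kernel and bandwidth $n^{-1/5}$, give
\[
\|\widehat Q_\oplus(\cdot,x)-Q_\oplus(\cdot,x)\|_2=O_P(n^{-2/5}+\eps^{5/4}).
\]
\end{itemize}
Neither displayed rate can be improved uniformly over the corresponding class.
\end{corollary}

\section{Discussion}\label{sec:disc}

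Exceedance analysis needs much denser sampling than mean estimation, and the cause lies in the peaks. Averaging over subjects removes variance, but it does not remove the bias that arises where rearrangement fails to be differentiable. Theorem~\ref{thm:lin} shows that this failure affects only a small range of probability levels, and Theorem~\ref{thm:W} gives its exact cost.

Some gaps remain. For $1\le\kappa<4$, which allows nearly degenerate peaks to be common, the Wasserstein bounds differ by a factor of at most $L^{5/4}$. The bounds of Theorem~\ref{thm:h} differ by at most $L$ outside the two cases in which they match. For $N<\log n$ our lower bounds use errors whose law depends on the signal, and we do not determine the rate for additive independent errors in that range. The design density and the constants $s$ and $B$ are taken as known. The refined estimator serves to identify the optimal rate, while the simple formula \eqref{eq:basic} is the natural candidate for practice. Its finite sample performance and data-driven tuning remain to be studied.

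\small
\normalsize

\section*{Supplement}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Auxiliary results}

Let $g\in C^1[0,1]$. The levels in its range other than its critical values, $g(0)$ and $g(1)$ form an open set. On each component of this set the crossing times are $C^1$ functions of the level, and the exceedance distribution has density $\sum_k|g'(\tau_k)|^{-1}$. At the corresponding $p$ we thus have $Q_g'=q_g$ and $|{\rm d}\tau_k/{\rm d}p|=w_k$. At most two regular $p$ are left out. Changing variables, for Borel $G\ge0$ and Borel sets $P$,
\begin{equation}\label{eq:coarea}
\int_{p\ \rm regular}\sum_kw_kG(\tau_k)\diff p\le\int_0^1G(t)\diff t,\qquad
\int_Pq_g\diff p\le\lambda\{Q_g(P)\}.
\end{equation}

\begin{lemma}\label{lem:bv}
Under Assumptions~\ref{a:smooth} and~\ref{a:flat}, $Q_\oplus$ is Lipschitz and $q_\oplus=\E q_Y\le B$ almost everywhere. A version of $q_\oplus$ has total variation at most $C$.
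\end{lemma}

\begin{proof}
More general results are in \citet{cianchi}; here a direct argument suffices. If $Y$ has at least $\nu$ critical points, then $\lambda\{|Y'|\le r\}\ge\nu r/B$ for small $r$. By Fatou's lemma the number $\nu_Y$ of critical points has mean at most $B^2$. Hence $Y$ is piecewise strictly monotone, and the continuous function $Q_Y$ has derivative $q_Y\le B$ except at no more than $\nu_Y+2$ points.

The partial derivative of $q_Y$ with respect to the slope $|Y'(\tau_k)|$ is $w_k^2\le1$. The variation of $q_Y$ between the exceptional points is therefore bounded in total by that of $Y'$, which is at most $B$. Each jump is at most $B$. Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:equiv}
Let $Q,Q^*$ be Lipschitz quantile functions with derivatives $q,q^*\in[1/B,B]$, where $q$ has total variation at most $C$. Their densities satisfy
\[
\|f-f^*\|_1\le C(\|q-q^*\|_1+\|Q-Q^*\|_\infty).
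\]
If $Q=Q^*$ on $[1/2,1]$, then $\mathcal U=\{S\ge1/B\}=\{S^*\ge1/B\}$ and
\[
\|q-q^*\|_1\le C\|f-f^*\|_1\le C'\int_{\mathcal U}|h-h^*|\diff u .
\]
\end{lemma}

\begin{proof}
Put $\Delta=\|Q-Q^*\|_\infty$. The density $f$, extended by zero, has variation at most $C$. The difference $|f\{Q(p)\}-f\{Q^*(p)\}|$ is bounded by the variation of $f$ on $[Q(p)-\Delta,Q(p)+\Delta]$. Since $f\le B$, Fubini's theorem gives $\|f\circ Q-f\circ Q^*\|_1\le C\Delta$. Next,
\[
(f^*-f)\circ Q^*=(1/q^*-1/q)+(f\circ Q-f\circ Q^*).
\]
The $L^1$ norm of the left side is $\int|f^*-f|f^*$. This is comparable to $\|f^*-f\|_1=2\int(f^*-f)_+$, because $f^*\in[1/B,B]$ on its support. We obtain the first claim, and also $\|q-q^*\|_1\le C\|f-f^*\|_1+C\Delta$.

Now let $Q=Q^*$ on $[1/2,1]$. The interval between $Q(p)$ and $Q^*(p)$ lies in one of the two supports, so $\Delta\le B\|S-S^*\|_\infty\le B\|f-f^*\|_1$. Finally, $f=f^*$ outside $\mathcal U$. On $\mathcal U$ we have $|f-f^*|\le|h-h^*|+h^*|S-S^*|$, where $|S-S^*|\le\int_{\mathcal U}|h-h^*|$ and $\int_{\mathcal U}h^*=\log B$.
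\end{proof}

\section{Proof of Theorem~\ref{thm:lin}}

Since $\A_gg=Q_g$, \eqref{eq:contr} gives $\Omega_r\le2r^2$. Also $\Omega_r^*\le2B$. We may therefore assume $r\le1$. Fix the trajectory and put
\[
K=K(r)=1+r^{-1}\lambda\{|Y'|\le9Br\},\qquad I_m=\int_{\{|Y'|>r\}}|Y'|^{-m}\diff t\quad(m=1,2).
\]

\emph{Step 1: critical levels.} Partition $[0,1]$ into cells with lengths in $[r/2,r]$. Call a cell flat if it contains a point with $|Y'|\le8Br$. On a flat cell $|Y'|\le9Br$, so there are at most $2K$ flat cells. Their complement consists of at most $3K$ intervals, on each of which $Y$ is monotone with $|Y'|>8Br$. Hence, for all $u$ and $a\ge1$,
\begin{equation}\label{eq:cover}
\{|Y-u|\le ar^2\}\ \text{is covered by $5K$ intervals of length $ar$.}
\end{equation}
Let $U$ be the set of levels within $4r^2$ of $Y(0)$, of $Y(1)$, or of a value of $Y$ on a flat cell. It is a union of at most $CK$ intervals of length at most $Cr^2$. By \eqref{eq:cover}, the set $P_0=\{p:Q_Y(p)\in U\}$ satisfies
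\begin{equation}\label{eq:P0}
\lambda(P_0)=\lambda\{Y\in U\}\le CK^2r .
\end{equation}

\emph{Step 2: $p\notin P_0$.} Let $u=Q_Y(p)$. The set $\{|Y-u|\le4r^2\}$ avoids the flat cells and the endpoints. It is thus a finite union of disjoint intervals $T_k$, each of length at most $r/B$ and mapped monotonically onto $[u-4r^2,u+4r^2]$. Let $t_k\in T_k$ solve $Y(t_k)=u$, and put
\[
d_k=|Y'(t_k)|>8r,\qquad \sigma_k={\rm sgn}\,Y'(t_k),\qquad w_k^0=q_Y(p)/d_k,\qquad G(p)=\sum_kw_k^0/d_k .
\]

Take $g\in\mathcal N_r$ and $v=Q_g(p)$, so that $|v-u|\le r^2$. On $T_k$ the derivative $Y'$ varies by at most $r$, and so $|g'-Y'(t_k)|\le2r\le d_k/4$. Outside the interiors of the $T_k$, the functions $g-v$ and $Y-u$ have the same nonzero sign. Hence $p$ is regular for $g$, with exactly one crossing time $\tau_k$ in each $T_k$, and $w_k\le2w^0_k$. From $|Y(\tau_k)-u|\le2r^2$ we get $|\tau_k-t_k|\le3r^2/d_k$. Both $\{Y\le u\}$ and $\{g\le v\}$ have measure $p$, so
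\begin{equation}\label{eq:cancel}
\sum_k\sigma_k(\tau_k-t_k)=0 .
\end{equation}
By the mean value theorem, $Y(\tau_k)-u$ differs from $g'(\tau_k)(\tau_k-t_k)$ by at most $2r|\tau_k-t_k|$. Since $w_kg'(\tau_k)=\sigma_kq_g(p)$, the linear terms cancel by \eqref{eq:cancel}. This gives
\[
|\A_gY(p)-u|\le2r\sum_kw_k|\tau_k-t_k|\le12r^3G(p).
\]

For the derivative, $\D_gY(p)=\sum_kw_k^2|Y'(\tau_k)|$ differs from $\sum_kw_k^2d_k$ by at most $Cr^2G(p)$. Let $x_k=d_k/|g'(\tau_k)|$ and $\bar x=\sum_kw_k^0x_k$. Then $|x_k-1|\le3r/d_k$, $\bar x\ge4/5$ and $w_k=w_k^0x_k/\bar x$. Using $q_Y(p)\le d_k$,
\[
0\le\sum_kw_k^2d_k-q_Y(p)=\frac{q_Y(p)}{\bar x^2}\sum_kw_k^0(x_k-\bar x)^2
\le Cr^2q_Y(p)\sum_k\frac{w_k^0}{d_k^2}\le Cr^2G(p).
\]
Thus $\Omega_r\le Cr^3G$ and $\Omega_r^*\le Cr^2G$ outside $P_0$. By Jensen's inequality and \eqref{eq:coarea}, $\int_{P_0^c}G^m\le I_m$. Together with \eqref{eq:P0},
\begin{equation}\label{eq:good}
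\|\Omega_r\|_2\le CKr^{5/2}+Cr^3I_2^{1/2},\qquad \int_{P_0^c}\Omega^*_r\diff p\le Cr^2I_1 .
\end{equation}

\emph{Step 3: the derivative on $P_0$.} For any $g\in\mathcal N_r$,
\begin{equation}\label{eq:crude}
|\D_gY-q_Y|\le q_Y+q_g+r\sum_kw_k^2,
\end{equation}
where the sum is zero if $p$ is not regular. By \eqref{eq:coarea}, the integrals of $q_Y$ and $q_g$ over $P_0$ are at most $CKr^2$. Moreover,
\[
r\sum_kw_k^2\le q_g+r\sum_kw_k1\{|g'(\tau_k)|\le r\},
\]
and the last term has integral at most $r\lambda\{|Y'|\le2r\}\le Kr^2$. Therefore
\begin{equation}\label{eq:single}
\sup_{g\in\mathcal N_r}\|\D_gY-q_Y\|_1\le Cr^2(K+I_1).
\end{equation}

For the maximal version we must control $q^{\sup}=\sup_{g\in\mathcal N_r}q_g\le B+1$. Let $U'$ be one of the intervals forming $U$. We claim that for $x\ge C_2r$, with $C_2$ large,
\begin{equation}\label{eq:diam}
{\rm diam}\{p:\ Q_Y(p)\in U',\ q^{\sup}(p)>x\}\le Cr^2/x .
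\end{equation}
Take $p_1,p_2$ in this set, and $g_1,g_2\in\mathcal N_r$ with $q_{g_i}(p_i)>x$. The functions $\phi_i=g_i-Q_{g_i}(p_i)$ have finite nonempty zero sets and satisfy $\|\phi_1-\phi_2\|_\infty\le C_3r^2$. Since $p_i=\lambda\{\phi_i<0\}$, we have $|p_1-p_2|\le\lambda\{\phi_1\phi_2<0\}$.

On each component of $\{\phi_1\phi_2<0\}$ both $|\phi_i|$ are at most $C_3r^2$, and one endpoint $\tau$ is a zero of some $\phi_i$. Let $d=|g_i'(\tau)|>x$. Within distance $d/(4B)$ of $\tau$ we have $|g_i'-g_i'(\tau)|\le2r+d/4\le d/2$, so $|\phi_i(t)|\ge d|t-\tau|/2$ there. For large $C_2$ we have $2C_3r^2/d<d/(4B)$, and so the component has length at most $2C_3r^2/d$. Each zero borders at most two components. Summing over the zeros gives
\[
|p_1-p_2|\le4C_3r^2\{1/q_{g_1}(p_1)+1/q_{g_2}(p_2)\},
\]
which proves \eqref{eq:diam}.

Integrating \eqref{eq:diam} over $x$ and summing over $U'$ gives $\int_{P_0}q^{\sup}\le C_2r\lambda(P_0)+CKr^2\log(2+1/r)$. With \eqref{eq:P0}, \eqref{eq:good} and \eqref{eq:crude},
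\begin{equation}\label{eq:max}
\|\Omega_r^*\|_1\le Cr^2\{K^2+K\log(2+1/r)+I_1\}.
\end{equation}

\emph{Step 4: moments.} We have
\[
I_m\le\sum_{l\ge0:\,2^lr<B}(2^lr)^{-m}\lambda\{|Y'|\le2^{l+1}r\}.
\]
By Assumption~\ref{a:flat}, the $L^\kappa$ norms of $K$, $I_1$ and $I_2$ are at most $C$, $C\log(2+1/r)$ and $C/r$. Parts (a), (b) and (c) now follow from \eqref{eq:good}, \eqref{eq:single} and \eqref{eq:max}. \qed

\section{Proof of Proposition~\ref{prop:one}}

Given $Y$, the empirical coefficients from $m$ measurements are unbiased. Any linear combination of them with coefficient vector of unit length has variance at most $C/m$. Hence, for $i=0,1$ and all $t$,
\begin{equation}\label{eq:smoother}
|\E\{\widetilde Y^{(i)}(t)\mid Y\}-Y^{(i)}(t)|\le Cb^{s-i},\qquad
{\rm Var}\{\widetilde Y^{(i)}(t)\mid Y\}\le C/(Nb^{2i+1}).
\end{equation}
Since $\sum w_k^2\le\sum w_k=1$, these bounds carry over to $\A_g\widetilde Y(p)$ and $\D_g\widetilde Y(p)$ as estimators of $\A_gY(p)$ and $\D_gY(p)$, uniformly in fixed $g$ and $p$.

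Put $z^0_{jk}=(\theta_{jk}-\bar\theta_{jk})/\rho_j$, and let $\mathcal E$ be the event that all $|z^0_{jk}|\le1$. On $\mathcal E$ we have $Y=g_{z^0}$. For $j>J$ the inequality always holds if $C_1$ is large. For $j\le J$ we have $\rho_j\ge C_1(L/N)^{1/2}$. Since $\log N\le3L$, each pilot group has at least $cN/L$ measurements. By Chebyshev's inequality its empirical coefficient errs by more than $\rho_j$ with probability at most $1/4$. Hoeffding's inequality for the median, and a union bound over at most $CN$ coefficients, give
\begin{equation}\label{eq:E}
\PP(\mathcal E^c\mid Y)\le CN^{-24}e^{-L/80}.
\end{equation}

For arrays $z,z'$ with entries in $[-1,1]$, let $\Delta=\sum_j2^{j/2}\rho_j\max_k|z_{jk}-z'_{jk}|\le C\delta$. Since $\rho_j\le C2^{-5j/2}$,
\begin{equation}\label{eq:interp}
\|g_z-g_{z'}\|_\infty\le C\Delta,\qquad
\|g_z'-g_{z'}'\|_\infty\le C\sum_j\min(2^j\Delta,2^{-j})\le C\Delta^{1/2}.
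\end{equation}
In particular $\bar g\in\mathcal N_{C\sqrt\delta}$ on $\mathcal E$. The claims for the basic estimators follow from Theorem~\ref{thm:lin}(a),(b), the bound $\Omega_r\le 2r^2$, Lemma~\ref{lem:bv}, \eqref{eq:smoother} and \eqref{eq:E}.

For the refined estimators, condition on $Y$ and the first part of the data, and suppose that $\mathcal E$ occurs. We first ignore the truncation.

\emph{Counting.} The set $W_p$ is contained in $\{|Y-Q_{\bar g}(p)|\le4C_0\delta\}$, and $\sqrt\delta\le2^{-J}$. By \eqref{eq:cover}, $M\le CK(\sqrt\delta)$. There are at most $CM2^{(j-J)_+}$ active indices at level $j$, so \eqref{eq:mj} gives
\begin{equation}\label{eq:budget}
\sum_{(j,k)\in\Lambda_p}m_j(1+|j-J|)\le Cc_*L,
\end{equation}
with $C$ independent of $c_*$. For small $c_*$ the groups in Step~3 are therefore nonempty and have size at least $cN/L$.

\emph{Second moments.} Write $2\pi\mathcal J_m(\zeta)=\sum_{l=0}^{2m}c_l\cos l\zeta$, where $|c_l|\le2$. For a bounded measurable function $\Gamma$ of one coordinate,
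\begin{equation}\label{eq:cheb}
\E^*\Gamma(z^*)=\sum_{l=0}^{2m}c_l\,\mathcal T_l(z)\,\frac1{2\pi}\int_{-\pi}^\pi\Gamma(\cos\alpha)\cos(l\alpha)\diff\alpha .
\end{equation}
Here $\mathcal T_l$ is the Chebyshev polynomial, whose coefficients have absolute sum at most $3^l$. Apply \eqref{eq:cheb} in each coordinate to $\Gamma(z)=\A_{g_z}\widetilde Y(p)-Q_Y(p)$. Each coefficient of $\Pi_p-Q_Y(p)$ is then the integral of $\Gamma$ against a signed measure, and the total variations of these measures sum to at most $\exp(C\sum_{\Lambda_p}m_j)$.

All $g_z$ are within $C\delta$ of $Y$, so $\E\Gamma(z)^2\le CV_0$ for every $z$. The factors substituted in Step~3 are independent of each other and of $\widetilde Y$. A factor with index $(j,k)$ has mean $z^0_{jk}$ and second moment at most $1+CL/(N\rho_j^2)\le C2^{(2s+1)(j-J)_+}$. By Minkowski's inequality and \eqref{eq:budget},
\[
\E\{\widetilde Q(p)-Q_Y(p)\}^2\le CV_0e^{Cc_*L}\le CV_0e^{\eta L},
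\]
once $c_*$ is fixed small enough. In the same way $\E\,\widetilde q(p)^2\le CV_1e^{\eta L}$. Note that $e^{\eta L}\le Cn^\eta$.

\emph{Bias.} By independence and \eqref{eq:smoother}, the conditional mean of $\widetilde Q(p)$ is $\E^*\A_{g_{z^*}}Y(p)+O(b^s)$, where $z^*$ is generated from $z=z^0$.

The quantities $\A_{g_z}Y(p)$ and $\D_{g_z}Y(p)$ depend only on the active coordinates of $z$. To see this, let $|v-Q_{\bar g}(p)|\le2C_0\delta$. Outside $W_p$ the sign of $g_z-v$ is nonzero and does not depend on $z$. Since $|Q_{g_z}(p)-Q_{\bar g}(p)|\le C_0\delta$, the quantile, its crossing times and their slopes are determined by $g_z$ and $g_z'$ on $W_p$.

We may therefore replace the inactive coordinates of $z^*$ by those of $z^0$. Call the resulting curve $g^\circ$. By \eqref{eq:interp} it belongs to $\mathcal N_r$ whenever $r\ge C\Delta_p^{1/2}$, where
\[
\Delta_p=\sum_j2^{j/2}\rho_j\max_{k:\,(j,k)\ \rm active}|z^*_{jk}-z^0_{jk}| .
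\]
For every active index, $\E^*(z_{jk}^*-z_{jk}^0)^2\le C(m_j+1)^{-2}$, including when $m_j=0$. Also $2^{j/2}\rho_j$ is at most $C\delta2^{-(J-j)/2}$ for $j\le J$, and at most $C\delta2^{-2(j-J)}$ for $j>J$. Bounding each maximum by the root of the sum of squares,
\[
(\E^*\Delta_p^2)^{1/2}\le C\sum_j\frac{2^{j/2}\rho_j\{M2^{(j-J)_+}\}^{1/2}}{m_j+1}
\le C\frac{\delta}{L}M^{3/2}\sum_j2^{-|j-J|/4}\le CM^{3/2}\eps .
\]
Let $r_l=(2^l\eps)^{1/2}$. Markov's inequality with exponent $4/3$ gives $\PP^*(g^\circ\notin\mathcal N_{r_l})\le CM^22^{-4l/3}$. Hence, for every $p$,
\[
|\E^*\A_{g_{z^*}}Y(p)-Q_Y(p)|\le CK(\sqrt\delta)^2\sum_{l\ge0}2^{-4l/3}\,\Omega_{r_l}(p).
\]
The same bound holds for $\D$ and $q_Y$, with $\Omega^*_{r_l}$. Take the $L^2$, respectively $L^1$, norm in $p$ and then the expectation over $Y$. Since $\E K(\sqrt\delta)^4\le C$, the Cauchy--Schwarz inequality and Theorem~\ref{thm:lin}(a),(c) bound the results by
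\[
C\sum_l2^{-4l/3}(2^l\eps)^{5/4}\le C\eps^{5/4}
\quad\text{and}\quad
C\sum_l2^{-4l/3}2^l\eps\log N\le C\eps\log N .
\]

\emph{Truncation.} On $\mathcal E$ both untruncated estimators have second moment at most $CN^2e^{\eta L}$, because $b\ge1/N$. Truncation changes their means by at most $CN^{-3}$ and does not increase the second moments bounded above. By \eqref{eq:E} and $2\eta\le1/80$, the event $\mathcal E^c$ contributes at most $CN^{-14}$ to the first two moments. These terms are absorbed in the stated bounds because $\eps\ge1/N$. \qed

\section{Proofs of the upper bounds and corollaries}

For $N\ge n^3$, all terms involving $N$ in Theorems~\ref{thm:W} and~\ref{thm:h} are $O(n^{-4/5})$. For $N<N_0$ the rates are bounded below by a constant. It thus suffices to consider $N_0\le N\le n^3$.

\emph{Theorem~\ref{thm:W}.} With $b=\eps^{5/(4s)}$ we have $1/b\le N^{1/4}L$, and so $V_0\le CLN^{-3/4}$. For both estimators,
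\begin{equation}\label{eq:v}
\E\|\widetilde Q_i-Q_{Y_i}\|_2^2\le Cv,\qquad v=n^{1/10}N^{-3/4}.
\end{equation}
Either $v\le1$, or $N<n^{2/15}$. In the second case $vn^{-4/5}\le n^{-7/10}\le N^{-5/2}\le\eps^{5/2}$. In both cases,
\begin{equation}\label{eq:absorb}
v/n'\le1/n'+\eps^{5/2}\qquad\text{for all }n'\ge n^{4/5}.
\end{equation}
For the refined estimator, independence of subjects and Proposition~\ref{prop:one} give
\begin{equation}\label{eq:oracle}
\E\Big\|n^{-1}\sum_i(\widetilde Q_i-Q_{Y_i})\Big\|_2^2\le C(\eps^{5/2}+v/n).
\end{equation}
The basic estimator satisfies this with $\delta$ in place of $\eps$. The average of the $Q_{Y_i}$ has risk at most $Bn^{-1/2}$, and the projection is nonexpansive. Now apply \eqref{eq:absorb} with $n'=n$.

\emph{Corollary~\ref{cor:clt}.} The hypothesis implies $N\ge n^{2/5}$ for large $n$, so $v\to0$ and the right side of \eqref{eq:oracle} is $o(1/n)$. The limit follows from the Hilbert space central limit theorem for the $Q_{Y_i}$. By \eqref{eq:v} and the Cauchy--Schwarz inequality, the sample covariance operators of the $\widetilde Q_i$ and the $Q_{Y_i}$ differ by $o_P(1)$ in trace norm. The latter operator is consistent by the law of large numbers.

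\emph{Theorem~\ref{thm:h}.} Let $\hat q$ be the truncated average. Since $q_\oplus\in[1/B,B]$, truncation does not increase its error. The weighted grand mean estimates $\int Q_\oplus=\E\int Y$ with risk at most $Cn^{-1/2}$. The sup norm error of the primitive is at most the error of this mean plus $\|\hat q-q_\oplus\|_1$. By Lemmas~\ref{lem:bv} and~\ref{lem:equiv},
\[
\E\|\hat f-f_\oplus\|_1\le C(n^{-1/2}+\E\|\hat q-q_\oplus\|_1).
\]
The same bound holds for the force of centrality, since $|\hat h-h_\oplus|\le B|\hat f-f_\oplus|+B^2f_\oplus\|\hat f-f_\oplus\|_1$ on $\{S_\oplus\ge1/B\}$.

For the basic estimator, $\E\|\hat q-q_\oplus\|_1\le C\{\delta\log N+b+(V_1/n)^{1/2}\}$. The choice $b=(nN)^{-1/5}$ gives the general upper bound. If $N\ge n(\log n)^7$, then $\delta\log N\le C(nN)^{-1/5}$, so this matches the lower bound.

If $N\le n^{1-\gamma}$, use the refined estimator with $b=\eps$ and $\eta<\gamma$. Its bias is at most $C\eps\log N$. Since $\eps^{-5}=N^2L^3$, we have $n^{\eta}V_1/n\le2\eps^2n^{\eta-1}NL^3\le C\eps^2$.

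\emph{Corollary~\ref{cor:reg}.} Conditionally on the covariates, Proposition~\ref{prop:one} and \eqref{eq:v} give
\[
\E\Big\|\sum_ia_i(\widetilde Q_i-Q_{Y_i})\Big\|_2^2\le C\eps^{5/2}\Big(\sum_i|a_i|\Big)^2+Cv\sum_ia_i^2 .
\]
The usual laws of large numbers for the design moments show that $\sum|a_i|=O_P(1)$ and $\sum a_i^2=O_P(1/n')$, with $n'=n$ in (a) and $n'=n^{4/5}$ in (b). By \eqref{eq:absorb} it remains to treat $\sum a_iQ_{Y_i}$.

In (a) this is a smooth function of sample means of bounded variables, so it is root-$n$ consistent for the best affine predictor. In (b) its conditional variance is $O_P(n^{-4/5})$. Its conditional bias is $O_P(n^{-2/5})$ by Taylor's formula, since the weights reproduce affine functions. In the affine case of (a), $\sum_ia_iQ_\oplus(\cdot,X_i)=Q_\oplus(\cdot,x)$ exactly, and the proof of Theorem~\ref{thm:h} applies with $a_i$ in place of $1/n$.

For optimality, take $X$ independent of the curves in the constructions of Section~\ref{sec:lower}, whose bounds hold in probability. The term $n^{-2/5}$ arises from $Y(t)=t+\xi$ with $\xi$ Bernoulli given $X$, which is ordinary nonparametric regression \citep{stone}. \qed

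\section{Proofs of the lower bounds}\label{sec:lower}

We use the two-point method, the Varshamov--Gilbert bound and Fano's lemma \citep[Chapter~2]{tsybakov}. Errors are standard Gaussian unless stated otherwise. In each construction for Theorem~\ref{thm:h} we arrange that $q_\oplus\ge1/2$ and that $Q_\oplus$ on $[1/2,1]$ is the same under all hypotheses. By Lemmas~\ref{lem:bv} and~\ref{lem:equiv}, it then suffices to separate the functions $q_\oplus$ in $L^1$.

\subsection{The terms $n^{-1/2}$ and $(nN)^{-1/5}$}

Let $\varphi\ne0$ be smooth and supported in $(0,1/2)$, with $|\varphi'|\le1/2$. Take $Y(t)=t+\xi\varphi(t)$, where $\xi$ is Bernoulli with mean $1/2\pm n^{-1/2}/8$. Here $Q_Y=Y$, so both $Q_\oplus$ and $q_\oplus$ are separated by $cn^{-1/2}$. The Kullback--Leibler divergence is bounded even if the $\xi_i$ are observed. This gives the term $n^{-1/2}$, and from now on we may assume $N\le n^3$.

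For $s=2$, take the deterministic curves $Y(t)=t+\sum_{0\le k<\lfloor1/(2b)\rfloor}\sigma_kb^2\varphi(t/b-k)$ with $\sigma_k\in\{0,1\}$. There are at least $e^{c/b}$ of them whose derivatives are $cb$ apart in $L^1$, and their pairwise divergences are at most $CnNb^4$. Fano's lemma, with $b$ a small multiple of $(nN)^{-1/5}$, gives the second term of Theorem~\ref{thm:h}.

\subsection{Two indistinguishable populations}

Let $m=C_4L$ for a large integer $C_4$. Let $\pi_\pm$ be the law of $\xi=\sin\zeta$, where $\zeta$ has density $\mathcal J_m(\zeta)(1\pm\cos4m\zeta)$. These laws are symmetric, and $\E_\pm\xi^2\le Cm^{-2}$. Their moments agree up to order $m$, since $\mathcal J_m(\zeta)\sin^l\zeta$ has degree less than $4m$ for $l\le m$. We also have
\begin{equation}\label{eq:sep}
\E_-|\xi|-\E_+|\xi|\ge c/m,\qquad \E_+\cos(4m\xi)-\E_-\cos(4m\xi)\ge1/2 .
\end{equation}

To prove the first inequality, put $\hat{\mathcal J}(l)=\int\cos(l\zeta)\mathcal J_m\ge0$. The Fourier series of $|\sin\zeta|$ shows that the difference equals $(4/\pi)\sum_{k\ge1}\hat{\mathcal J}(2k-4m)/(4k^2-1)$. The second moment bound on $\mathcal J_m$ gives $\hat{\mathcal J}(l)\ge1/2$ for $|l|\le cm$, and the inequality follows. The second difference equals $2\int\cos(4m\sin\zeta)\cos(4m\zeta)\mathcal J_m$. Replacing $\sin\zeta$ by $\zeta$ gives the value $1$, with an error at most $2\int\min(2,m|\zeta|^3)\mathcal J_m\le4m^{2/3}\int\zeta^2\mathcal J_m\le Cm^{-4/3}$.

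\begin{lemma}\label{lem:tv}
Let $Y=y+\sum_k\xi_k\chi_k$ be bounded by $B$, where $y$ is fixed and the $\xi_k$ are i.i.d.\ with law $\pi_\pm$. Suppose there are at most $CN$ functions $\chi_k$, with disjoint supports of measure at most $\ell$, and $|\chi_k|\le\delta$. Use Gaussian errors if $N\ge\log n$, and responses with values $\pm B$ otherwise. For large $C_4$, the two laws of the whole sample are within $1/2$ in total variation.
\end{lemma}

\begin{proof}
If $N<\log n$, then $m\ge N$. The likelihood of one subject is a polynomial of degree at most $N$ in each $\xi_k$, so the two laws coincide.

Otherwise $nN\le e^{4L}$. Given the times, the measurements on different supports are independent. For one subject and one support put $\sigma^2=\sum_l\chi_k(t_l)^2$. The likelihood ratios of $\xi$ and $\xi'$ against $0$ have inner product $e^{\xi\xi'\sigma^2}$ under $0$. By the Cauchy--Schwarz inequality and moment matching, the squared total variation between the two mixtures is at most
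\[
\frac14\sum_{l>m}\frac{\sigma^{2l}}{l!}(\E_+\xi^l-\E_-\xi^l)^2\le2^{-m}e^{2\sigma^2}.
\]
Moreover $\E e^{2\sigma^2}\le(1+C\delta^2\ell)^N\le e^{CL}$. Summing over supports and subjects bounds the total variation by $CnN2^{-m/2}e^{CL}$, which is at most $1/2$ for large $C_4$.
\end{proof}

\subsection{Completion of Theorem~\ref{thm:W}}

Let $y_0$ be a smooth curve equal to ${\rm dist}(t,\{1/4,3/4\})^2$ for $|t-1/2|\ge1/20$, whose only other critical point is a nondegenerate maximum at $1/2$. Let $\chi$ be smooth and even with values in $[0,1]$, equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. With $\ell'=\ell/100$ and a small $c_0\le1/400$, put
\[
\chi_k(t)=c_0\delta\,\chi\big(|t-3/4|/\ell'-k\big),\qquad k\ge0,\quad (k+1/2)\ell'\le1/10,
\]
and $Y=y_0+\sum_k\xi_k\chi_k$. The perturbation has $C^s$ norm and second derivative at most $Cc_0$, with $C$ depending only on $s$. For small $c_0$, both valleys remain symmetric and strictly convex, and $|Y'|+|Y''|\ge c$. The two models thus belong to $\mathcal P_\infty$, and Lemma~\ref{lem:tv} applies.

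We have $\min Y=c_0\delta\min(\xi_0,0)$. By \eqref{eq:sep}, its expectations under the two models differ by at least $c\delta/m\ge c'\eps$. Also $0\le Q_Y(p)-\min Y\le Bp^2$ for $p\le1/4$. The two functions $Q_\oplus$ therefore differ by at least $c'\eps/2$ on an interval of length $c''\sqrt\eps$. Their $L^2$ distance is at least $c\eps^{5/4}$, which proves (a) and (b).

For (c), take $Y(t)=\delta\sum_{0\le k<\lfloor1/\ell\rfloor}\xi_k\varphi_1(t/\ell-k)$. Here $\varphi_1\neq0$ is small and smooth, supported in $(0,1)$ and odd about $1/2$. The exceedance distribution is symmetric, so $\int{\rm sgn}(p-1/2)Q_Y(p)\diff p=\int|Y|$. By \eqref{eq:sep}, the expectations of this quantity differ by at least $c\eps$. Lemma~\ref{lem:tv} completes the proof. \qed

\subsection{Completion of Theorem~\ref{thm:h}}

Let $s=2$ and $\omega=8m/(c_0\delta)$, so that $\omega\asymp1/\eps$. To the two-valley curve of the preceding subsection add the fixed oscillation $\Psi(|t-1/4|)$, where
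\[
\Psi(x)=c_0\,\vartheta(x)(\omega x)^{-2}\sin(\omega x^2).
\]
The smooth cutoff $\vartheta$ has values in $[0,1]$, is supported in $[\omega^{-1/2},1/10]$ and equals $1$ on $[2\omega^{-1/2},1/20]$. We choose it with $|\vartheta^{(i)}(x)|\le Cx^{-i}$ for $i=1,2$. Then $|\Psi''|\le Cc_0$ uniformly in $\omega$, so the models remain in $\mathcal P_\infty$ and Lemma~\ref{lem:tv} applies. All perturbed values are below $1/64=Q_{y_0}(1/2)$, and hence $Q_Y=Q_{y_0}$ on $[1/2,1]$. Implied constants below do not depend on $C_4$ until the final step.

Call $x\in[4\omega^{-1/2},1/40]$ admissible if $|x-k\ell'|\le\ell'/8$ for some $k$, and put $a=c_0\delta\xi_k$ for this $k$. We claim that
\begin{equation}\label{eq:chirp}
q_Y(4x)=\frac x2+\frac{c_0}{4\omega x}\cos(\omega x^2+4m\xi_k)+O\Big(\frac{a^2+\omega^{-2}}{x^3}\Big).
\end{equation}
The sublevel set of measure $4x$ consists of intervals centered at the minima, so $q_Y(4x)\le Cx$. If $|a|>c_0x^2$, the remainder term is at least of order $x$ and \eqref{eq:chirp} is immediate.

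Otherwise both $|a|$ and $\|\Psi\|_\infty$ are at most $c_0\min(x,\ell)^2$. By the intermediate value theorem, the equation
\[
4x(x_1-x)=a-\Psi(x_1)
\]
has a solution with $|x_1-x|\le c_0\min(x,\ell)/2$. The point $x_2=2x-x_1$ then lies within $\ell'/4$ of $k\ell'$, and the equation says that $x_1^2+\Psi(x_1)=x_2^2+a$. Hence $x_1$ and $x_2$ are the half-widths of the two valleys at the level $Q_Y(4x)$. The four crossing slopes have absolute values $\alpha=2x_1+\Psi'(x_1)$ and $\beta=2x_2$, each twice. Therefore
\[
q_Y(4x)=\frac{\alpha+\beta}8-\frac{(\alpha-\beta)^2}{8(\alpha+\beta)},\qquad \alpha+\beta=4x+\Psi'(x_1)\asymp x .
\]
Both $x_1-x$ and $\alpha-\beta$ are $O\{(|a|+\omega^{-1})/x\}$. Moreover,
\[
x_1^2=x^2+\frac a2+O\Big(\frac{a^2+\omega^{-2}}{x^2}\Big),\qquad
\Psi'(x_1)=\frac{2c_0}{\omega x_1}\cos(\omega x_1^2)+O\Big(\frac1{\omega^2x^3}\Big).
\]
Substituting these expressions and using $\omega a/2=4m\xi_k$ proves \eqref{eq:chirp}.

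Now take expectations in \eqref{eq:chirp}. We have $\E_\pm a^2\le C\omega^{-2}$, and $\E_\pm\sin(4m\xi_k)=0$ by symmetry. By \eqref{eq:sep}, for admissible $x$,
\[
|\E_+q_Y(4x)-\E_-q_Y(4x)|\ge\frac{c_0|\cos(\omega x^2)|}{8\omega x}-\frac C{\omega^2x^3}.
\]
Every interval $[x_0,10x_0]\subset[4\omega^{-1/2},1/40]$ contains disjoint admissible intervals of total length at least $cx_0$, each of length at least $c\min(x_0,\ell)$. On each of them the phase $\omega x^2$ increases by at least a positive constant, so the average of $|\cos(\omega x^2)|$ is bounded below. Each such interval $[x_0,10x_0]$ thus contributes at least $c/\omega$ to the integral of the first term. The second term has total integral at most $C/\omega$. Hence
\[
\|\E_+q_Y-\E_-q_Y\|_1\ge(c\log\omega-C)/\omega .
\]
Since $\omega\ge C_4N^{2/5}$, fixing $C_4$ large makes this at least $c\eps\log(2N)$.

Finally, under both hypotheses replace $Y$ with probability $1/2$ by the curve $t\mapsto t$. This halves the separation, does not increase the total variation distance, and ensures $q_\oplus\ge1/2$. The resulting models belong to $\mathcal P^\circ_\infty$, and the last term of the lower bound follows. \qed

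\end{document}
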